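\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\con}[3]{\langle #1\rangle\,#2\,\langle #3\rangle}
\newcommand{\dc}{{\downarrow}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fZ}{\mathcal{Z}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\Som}{\mathsf{F}}

\begin{document}

\title{Finite Assume-Guarantee Proofs of Strategic Ability for Regular Families of One-Way Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Assume-Guarantee Proofs of Strategic Ability}
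\institute{}
\maketitle

\begin{abstract}
Assume-guarantee reasoning promises proofs that do not get harder as agents are added. We show that the promise can be kept for coalitions with imperfect information and perfect recall, in the following setting. Modules run asynchronously under a fair scheduler. They are grouped into components, each with at most one coalition member and its own next-free LTL objective, and the components are joined into a tree by one-way links. We prove that the coalition can enforce all the objectives in every network of a regular family if and only if one finite set of single-agent contracts proves it for the whole family. The strategies may depend on the network. We also show that this parameterized model checking problem is decidable. The key step is that a component has finitely many weakest assumptions for each guarantee, and that they can be computed. These assumptions assert that certain bounds exist without naming them, and they cannot be replaced by B\"uchi automata. The problem is not primitive recursive. It becomes undecidable if one strategy must serve all the networks, or if the family is context-free.
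\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

A multi-agent system is often a design rather than a single model. A few kinds of components are specified once, and then deployed in many sizes and layouts. One would like to verify the design once as well.

\para{Compositional verification of abilities.}
In alternating-time temporal logic~\cite{AHK02,Schobbens04}, the formula $\coop{C}\gamma$ says that coalition $C$ has a strategy to enforce $\gamma$. For agents with imperfect information and perfect recall, model checking is undecidable already for a single finite model~\cite{DT11}. Mikulski, Jamroga and Kurpiewski~\cite{MJK22} proposed to attack the problem by assume-guarantee reasoning. Their first scheme reduces the ability of a coalition to abilities of individuals, but it is incomplete. Their second scheme is proved complete by leaving the coalition in one piece. In both, the user supplies the assumptions as B\"uchi automata. They name two tasks for future work: generating assumptions automatically, and letting assumptions reflect what the coalition partners can do.

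Behind these tasks lies a broader question. Suppose that a coalition has the required ability in every instance of a design. Does this always follow from finitely many facts about individual agents, and can an algorithm find them?

\para{Contribution.}
We answer both parts positively for \emph{one-way networks}. Such a network is a tree of components whose edges can be read in one direction only. A component contains at most one coalition member and any number of opponents, with arbitrary feedback among them. It has a next-free LTL objective over its own variables, and the coalition must enforce all the objectives together. We use the modules, repertoires and perfect recall strategies of~\cite{MJK22}. Unlike that paper, we let modules idle and require the scheduler to be fair. We prove the following.

\begin{itemize}
\item For each guarantee, a component has finitely many weakest assumptions, and they are computable (Theorem~\ref{t:weakest}).
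\item With such assumptions, a rule whose premises concern single agents is sound and complete (Theorem~\ref{t:rule}).
\item If the coalition wins in every network of a regular family, then finitely many premises prove it for all of them (Theorem~\ref{t:finite}). This is the main result.
\item It is decidable whether the coalition wins in every network of a regular family (Theorem~\ref{t:decide}).
\end{itemize}

The coalitions in a family can be arbitrarily large, their members can have incomparable information, and the objectives can include liveness. The strategies are allowed to depend on the network. In general they must, since the memory that one agent needs can grow with the network. For this reason no finite set of B\"uchi assumptions suffices in general (Example~\ref{ex:nobuchi}). Our assumptions say instead that some repetition is bounded, and leave the bound open.

Theorem~\ref{t:limits} shows that the decision problem is not primitive recursive, and that it turns undecidable for network-independent strategies and for context-free families. Coalition members that can influence each other in both directions are outside our scope.

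\para{Structure of the paper.}
Sections~\ref{s:models} and~\ref{s:ability} define networks and abilities. Section~\ref{s:ag} introduces assumptions and guarantees, and Section~\ref{s:weakest} computes the weakest assumptions. The rule and the main theorems are in Section~\ref{s:rule}. Section~\ref{s:limits} gives the negative results, and Section~\ref{s:concl} concludes.

\para{Related Work.}
The closest work is~\cite{MJK22}, which builds on the scheme for temporal properties in~\cite{LSWW13}. For a temporal safety property, a component has a single weakest assumption, which is a finite automaton~\cite{GPB02}. Once strategies are involved, uniqueness fails~\cite{CHJ08}.

Distributed synthesis for a fixed architecture is undecidable in general, in synchronous~\cite{PR90} as well as asynchronous systems~\cite{SF06}. Decidable cases include certain synchronous pipelines with local objectives~\cite{MT01}, and tree-like architectures in which processes exchange their whole causal past~\cite{MW14,LMP26}. Our agents see only their own states. Synthesis of one implementation for all sizes is undecidable already for token rings~\cite{JB14}. Cutoffs for strategic formulas in other classes of parameterized systems are studied in~\cite{KL16}. Our order of quantifiers, ``for every size there is a strategy,'' appears in~\cite{BDGGG19} for a single central controller. We are not aware of an earlier result of this kind for unbounded coalitions with private observations and perfect recall.

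For temporal properties, our finite sets of contracts correspond to network invariants, which need not exist in general~\cite{WL89}. Sufficient conditions for their existence are given in~\cite{AJ99}. Theorem~\ref{t:finite} is also related in spirit to the regular separability of well-structured systems~\cite{CLMMKS18}.

We borrow three ideas. Subword closures were used for reachability in acyclic observation networks by Atig, Bouajjani and Touili~\cite{ABT08}. The game in which a player selects sets of transitions comes from Boja\'nczyk's proof of limitedness~\cite{Boj15}, which builds on~\cite{CL08}. The computation of a closed set by testing its ideals goes back to Valk and Jantzen~\cite{VJ85,GHKKS20}. Games with several quantified bounds were studied in~\cite{CG16}. In the games that we need, both bounds refer to the same run, and that run is hidden from the player.

%==========================================================
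\section{Models of One-Way Networks}\label{s:models}
%==========================================================

\subsection{Modules and Components}

All variables have finite domains. As in~\cite{LSWW13,MJK22}, a \emph{module} $(X,I,Q,T,\lambda,q_0)$ has state variables $X$, input variables $I$, a finite set of states $Q$, and an initial state $q_0$. The map $\lambda$ gives the valuation of $X$ in each state. A transition $(q,\alpha,q')\in T$ is \emph{enabled} in $q$ when the inputs have valuation $\alpha$. Some transition is enabled for all $q$ and $\alpha$; in examples, the missing ones are self-loops. A \emph{repertoire} $R$ assigns to each state $q$ a nonempty set $R(q)$ of \emph{choices}. A choice is a nonempty set of transitions leaving $q$.

\begin{definition}[Component]
A \emph{component} $K$ consists of:
\begin{itemize}
\item finitely many modules with disjoint state variables, at most one of which is marked as the \emph{agent} and has a repertoire;
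\item finitely many \emph{input ports}, which are disjoint tuples of fresh variables;
\item finitely many \emph{output ports}, which are tuples of state variables and input port variables;
\item an \emph{objective} $\psi_K$, which is a next-free LTL formula over the state variables.
\end{itemize}
Every input variable of a module is a state variable of another module of $K$, or belongs to an input port. The \emph{alphabet} of a port is the set of its possible values.
\end{definition}

Modules other than the agent are opponents. Note that a component can forward its inputs to its outputs without delay.

\subsection{Networks and Their Families}

\begin{definition}[Network]
A \emph{(one-way) network} is a finite tree in which every vertex $v$ carries its own copy of a component $K_v$. Every edge, called a \emph{link}, leads from an output port of one endpoint to an input port of the other with the same alphabet. Every port belongs to exactly one link.
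\end{definition}

Linked ports have the same value at all times. The tree has no distinguished root, and a vertex may have several incoming and several outgoing links.

\begin{definition}[Regular family]
A \emph{tile} is a component with a colour on each port, where the colour determines the alphabet. A finite set of tiles generates the family of all networks whose links can be coloured so that every vertex becomes one of the tiles. Such families are called \emph{regular}.
\end{definition}

Inclusion of regular families is decidable. Indeed, choosing a root turns a network into a term whose nodes record a component and the port that leads to the parent. The terms obtained from a regular family, over all choices of the root, are recognized by a tree automaton whose states record the colour and direction of a link. Inclusion of tree automata is decidable~\cite{TATA}.

\begin{remark}[Scope]
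The tree shape restricts components, not modules. Take any closed system in which no two coalition members lie in the same strongly connected part of the relation ``reads a variable of.'' List these parts in topological order, and let each one forward all earlier variables. The result is a network shaped as a line. Likewise, grids of fixed height and arbitrary length, with an agent in each cell that reads its left and upper neighbours, form a regular family.
\end{remark}

A railway signalling line will serve as the running example.

\begin{example}\label{ex:line}
Signals take values in $\Gamma\cup\{0,e\}$, where $\Gamma$ is an alphabet of pulses, $0$ is a blank, and $e$ ends a message. A module \emph{sends} $b_1\dots b_k\in\Gamma^*$ if its output, with repetitions removed, is $0\,b_1\,0\dots b_k\,0\,e$. The \emph{source} sends the empty word.

Let $\tau$ be a finite transducer, each of whose transitions reads or writes one letter. The \emph{relay} for $\tau$ is a module that has the states of $\tau$, with output $0$. Writing $b$ becomes two unguarded steps through a fresh state with output $b$. Reading $b$ becomes two steps through a fresh state with output $0$, the first on input $b$ and the second on input $0$. On input $e$, a final state can move to a sink with output $e$.

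Let $\Gamma=\{a\}$. A \emph{station} is the relay for $a^j\mapsto a^{j+1}$. A \emph{junction} decides in its first step either to act as the relay for the identity, or to jam and alternate $a$ and $0$ forever. All these modules are opponents with trivial objectives. The agent is a \emph{dispatcher} that starts in $\mathit{wait}$ and has transitions
\[
\mathit{wait}\xrightarrow{a}\mathit{seen},\quad
\mathit{seen}\xrightarrow{0}\mathit{wait},\quad
\mathit{seen}\xrightarrow{0}\mathit{alarm},\quad
\mathit{alarm}\xrightarrow{e}\mathit{fail}.
\]
Its only decision is between the two transitions from $\mathit{seen}$. Its objective is
$\Alw\neg\mathit{fail}\wedge\neg(\Alw\Som\,\mathit{wait}\wedge\Alw\Som\,\mathit{seen})$.
That is, it must not watch pulses forever, and it must not raise a false alarm. Let $\Net_k$ be the line formed by the source, $k$ stations, a junction and the dispatcher. The networks $\Net_k$ form a regular family.
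\end{example}

%==========================================================
\section{What Coalitions Can Achieve}\label{s:ability}
%==========================================================

\para{Strategies and runs.}
A \emph{strategy} $\sigma$ of an agent maps each finite sequence of its states ending in $q$ to a choice in $R(q)$. The \emph{current choice} is the value of $\sigma$ on the states visited so far, with consecutive repetitions removed. These are the stuttering-invariant perfect recall strategies of~\cite{MJK22}.

A \emph{run} of a component under $\sigma$ starts in the initial states and has infinitely many steps. In each step, the input ports have arbitrary values and a set of modules is scheduled. A scheduled module takes an enabled transition, and the other modules keep their states. A scheduled agent must use a transition from its current choice; if none is enabled, it keeps its state. Every module is scheduled infinitely often. A step in which nothing is scheduled is \emph{idle}. Each run determines an infinite word on each port. Runs of a network, under one strategy per agent, are defined in the same way, with the inputs given by the links.

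\para{Semantics.}
Let $C$ be the set of all agents of a network $\Net$. We write
\[
\Net\models\coop{C}\textstyle\bigwedge_v\psi_{K_v},
\]
and call $\Net$ \emph{winning}, if the agents have strategies under which every run satisfies every objective. The \emph{parameterized model checking problem} asks, given a finite set of tiles, whether all the networks that it generates are winning.

Fairness is not assumed in~\cite{MJK22}. Without it, an unrelated module could starve an agent forever, and the agent could not even ensure that it leaves its initial state.

\begin{example}\label{ex:nobuchi}
In $\Net_k$, the longest word that the junction can send is $a^k$. So the dispatcher wins by raising the alarm at pulse $k+1$. Raising it earlier loses, and so does never raising it. Thus every $\Net_k$ is winning, but no strategy wins for infinitely many $k$.

Suppose that an assumption is a set of traces, and that the premise for the dispatcher asks for one strategy that wins against this set, as in~\cite{MJK22}. Then each assumption serves only finitely many $k$. In particular, no finite set of B\"uchi assumptions covers the family.
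\end{example}

%==========================================================
\section{Assumptions and Guarantees with Open Bounds}\label{s:ag}
%==========================================================

A reader can miss any values of its input, and it has no way to slow the writer down. We therefore describe links by sets of words that are closed under subsequences.

\subsection{Assumptions}

Fix an alphabet $\Sigma$. For $u,w\in\Sigma^\omega$, write $u\sqsubseteq w$ if $u$ is a subsequence of $w$. A \emph{behaviour} is a set $D\subseteq\Sigma^\omega$ that is downward closed under $\sqsubseteq$. A \emph{class} is a set of behaviours that is downward closed under inclusion.

A \emph{pattern} is an expression $p=x_0\,y_1^*\,x_1\cdots y_d^*\,x_d\,z^\omega$ with $d\ge0$, $x_i\in\Sigma^*$ and $y_i,z\in\Sigma^+$. Let $p[n]$ be the infinite word obtained by replacing every star with $n$. A behaviour \emph{exhibits} $p$ if it contains $p[n]$ for all $n$. For a finite set of patterns $P$, let $\dc P$ be the least behaviour that exhibits all of them.

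\begin{definition}[Assumption]
An \emph{assumption} is a finite set $A$ of patterns. It denotes the class $\sem{A}$ of behaviours that exhibit no pattern of $A$.
\end{definition}

Put $A^n=\{w\mid p[n]\not\sqsubseteq w\text{ for all }p\in A\}$. These behaviours form an increasing chain, and
\[
D\in\sem{A}\quad\text{iff}\quad D\subseteq A^n\text{ for some }n.
\]
We mark tuples with a bar and order them componentwise. For $\bar A=(A_1,\dots,A_r)$, we write $\bar A^n=(A_1^n,\dots,A_r^n)$ and call $\sem{\bar A}=\sem{A_1}\times\dots\times\sem{A_r}$ a \emph{box}. For $r=0$ there is one tuple and one box.

We need two known facts. First, every subword-closed set of finite words is a finite union of products of sets $\{b,\varepsilon\}$ and $\Theta^*$, with $b\in\Sigma$ and $\emptyset\ne\Theta\subseteq\Sigma$; see~\cite{GHKKS20}. Second, finite sets are better-quasi-ordered. This property passes to infinite sequences under embedding and to downward closed subsets under inclusion, and it implies being well-quasi-ordered~\cite{NW65,NW68}. Recall that a subset of a well-quasi-ordered poset has finitely many minimal members, and that each of its members lies above one of them.

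\begin{lemma}\label{l:order}
\begin{enumerate}
\item[(a)] Every behaviour equals $\dc P$ for a finite set of patterns $P$.
\item[(b)] Inclusion well-quasi-orders the $r$-tuples of behaviours, and also the classes.
\item[(c)] Given finitely many tuples $(\dc P_1,\dots,\dc P_r)$, the set of tuples that lie above none of them is a computable finite union of boxes.
\item[(d)] If $\sem{A}$ is included in a finite union of classes, it is included in one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D$ be a behaviour. For nonempty $\Theta\subseteq\Sigma$, let the word $z_\Theta$ list $\Theta$. The set $L_\Theta=\{x\mid xz_\Theta^\omega\in D\}$ is subword-closed, so it is a finite union of products. In each product, replace the factors $\{b,\varepsilon\}$ by $b$ and the factors $\Xi^*$ by $z_\Xi^*$, and append $z_\Theta^\omega$. The resulting set $P$ satisfies $\dc P\subseteq D$. Conversely, let $w\in D$. Let $\Theta$ be the set of letters that occur infinitely often in $w$, and let $x$ be a prefix after which no others occur. Then $w\sqsubseteq xz_\Theta^\omega\sqsubseteq w$. Hence $x\in L_\Theta$ and $w\in\dc P$.

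(b) Apply the second fact to words, then to behaviours, then to classes. Finite products preserve well-quasi-orders.

(c) A tuple $\bar D$ is not above $(\dc P_1,\dots,\dc P_r)$ iff $D_i\in\sem{\{p\}}$ for some $i$ and $p\in P_i$. Since $\sem{\emptyset}$ contains all behaviours, this is a finite union of boxes. Boxes are closed under intersection, because $\sem{A}\cap\sem{A'}=\sem{A\cup A'}$.

(d) One of the classes contains $A^n$ for infinitely many $n$. \qed
\end{proof}

\subsection{Guarantees}

Let $\bar D$ and $\bar E$ assign behaviours to the input ports and the output ports of $K$, respectively. We write $K:\bar D\rhd\bar E$ if the agent of $K$ has a strategy under which every run with input words in $\bar D$ satisfies $\psi_K$ and has output words in $\bar E$. If $K$ has no agent, there is no strategy to choose. The relation is preserved when $\bar D$ shrinks or $\bar E$ grows.

\begin{definition}[Guarantee, contract]
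A \emph{guarantee} for $K$ is a tuple $\bar B$ of assumptions, one for each output port. Let
\[
\Pre_K(\bar B)=\{\bar D\mid K:\bar D\rhd\bar E\text{ for some }\bar E\in\sem{\bar B}\}.
\]
The \emph{contract} $\con{\bar A}{K}{\bar B}$ is \emph{valid} if $\sem{\bar A}\subseteq\Pre_K(\bar B)$. Equivalently, for every $n$ there is $m$ such that $K:\bar A^n\rhd\bar B^m$.
\end{definition}

Both the strategy and the bound on the outputs may depend on the bound on the inputs.

\begin{example}\label{ex:contracts}
If the dispatcher never raises the alarm, it loses on $D$ iff $(a0)^\omega\in D$. If it raises the alarm at pulse $j$, it loses iff some word of $D$ has the subsequence $(a0)^je$. So it can win exactly on the behaviours in $\sem{A}\cup\sem{A'}$, where
\[
A=\{(a0)^\omega\},\qquad A'=\{(a0)^*e\,b^\omega\mid b\in\{0,a,e\}\}.
\]
The contract $\con{A'}{\mathit{station}}{A'}$ is valid, with $m=n+1$. The junction has the same contract, and the source guarantees $A'$.
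\end{example}

%==========================================================
\section{Generating the Weakest Assumptions}\label{s:weakest}
%==========================================================

We now show that a description like the one in Example~\ref{ex:contracts} can always be computed. The main work is to decide whether a contract is valid.

\subsection{Games with Two Bounds}

An \emph{arena} has finite sets $H$ of states, $O$ of observations and $\mathit{Ch}$ of choices, an initial state $h_0$, and finitely many transitions. Each transition has a label in $(O\times\mathit{Ch})\cup\{\varepsilon\}$. It may be marked as a \emph{cost}, a \emph{tick}, a \emph{check}, or \emph{accepting}, and it may have several marks. Every check is a cost and is not a tick.

Paths start in the initial state. A path \emph{follows} a strategy $\sigma:O^+\to\mathit{Ch}$ if its finite or infinite sequence of non-$\varepsilon$ labels $(o_0,c_0)(o_1,c_1)\dots$ satisfies $c_t=\sigma(o_0\dots o_t)$. The \emph{count} of a finite path is the number of ticks since its last check, or since the start if it has no check. A path is \emph{$m$-spaced} if the count is at least $m$ just before each check. An infinite path is \emph{$(n,m)$-bad} if it is $m$-spaced, has at most $n$ costs, and has infinitely many accepting transitions. A strategy is \emph{$(n,m)$-safe} if no $(n,m)$-bad path follows it.

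\begin{theorem}\label{t:game}
Given an arena, it is decidable whether
\begin{equation}
\text{for every $n$ there are $m$ and an $(n,m)$-safe strategy.}\tag{$*$}
\end{equation}
\end{theorem}

\begin{proof}
We reduce $(*)$ to an $\omega$-regular game of perfect information. In that game the opponent exposes a set of paths, and must keep their costs finite. The player decides when a path has ticked long enough, and must not postpone this forever.

\smallskip\noindent\emph{Removing $\varepsilon$.}
Add an observation $\bot$. Replace each $\varepsilon$-transition by copies labelled $(\bot,c)$ for all $c$, and add unmarked loops with these labels at all states. An $(n,m)$-safe strategy of the old arena gives one of the new arena by ignoring $\bot$.

Conversely, let $\sigma$ be $(n,m)$-safe in the new arena. Put $g=2|H|(n+1)(m+1)$ and $\sigma'(o_0\dots o_t)=\sigma(\bot^go_0\dots\bot^go_t)$. Suppose that an $(n,m)$-bad path follows $\sigma'$. Annotate its states with the number of costs so far and with the count capped at $m$. By cutting cycles, shorten every maximal finite block of $\varepsilon$-transitions to length at most $g$. Keep its annotated endpoints, and keep one accepting transition if it has any. Pad these blocks, including the empty ones, to length $g$ with loops. Label all former $\varepsilon$-transitions and loops as $\sigma$ prescribes. This is an $(n,m)$-bad path that follows $\sigma$, a contradiction. So we can assume that there are no $\varepsilon$-transitions.

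\smallskip\noindent\emph{The game.}
Add a flag to the states: let $\hat H=H\times\{0,1\}$, with initial state $(h_0,0)$. A check $h\to h'$ yields the transition $(h,1)\to(h',0)$. Any other transition yields $(h,0)\to(h',0)$, $(h,1)\to(h',1)$, and the \emph{raising} transition $(h,0)\to(h',1)$. Labels and marks are inherited. In round $t=0,1,\dots$:
\begin{enumerate}
\item Spoiler picks $o_t\in O$.
\item Player picks $c_t\in\mathit{Ch}$ and $\Phi_t\subseteq H$. A transition of $\hat H$ is now \emph{permitted} if its label is $(o_t,c_t)$ and, in case it is raising, its source lies in $\Phi_t\times\{0\}$.
\item Spoiler picks a set $\Delta_t$ of permitted transitions.
\end{enumerate}
A \emph{thread} is a finite or infinite path in $\hat H$ whose transition number $t$ lies in $\Delta_t$, for each $t$. A transition taken in round $t$ is \emph{neglected} if its source is $(h,0)$ with $h\notin\Phi_t$. Spoiler wins if both of the following hold:
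\begin{enumerate}
\item[(S1)] No thread has infinitely many costs.
\item[(S2)] Some thread has infinitely many accepting transitions, or some thread has infinitely many ticks and only neglected transitions from some point on.
\end{enumerate}
This is a Boolean combination of conditions that B\"uchi automata can check by guessing a thread. By the B\"uchi--Landweber theorem~\cite{BL69}, one of the players has a finite-memory winning strategy, and it is decidable which one. We show that Player wins iff $(*)$ holds.

\smallskip\noindent\emph{If Spoiler wins, then $(*)$ fails.}
Fix his winning strategy, with $k$ memory states, and put $n=k|\hat H|$. No thread in any play has more than $n$ costs. Otherwise two of them, in rounds $t<t'$, have the same source and the same memory state at the start of the round. Player could then repeat her moves of rounds $t,\dots,t'-1$ forever, and (S1) would fail.

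Take any $m$ and $\sigma$. Let Player choose $c_t=\sigma(o_0\dots o_t)$. Let her put $h$ in $\Phi_t$ iff some $m$-spaced thread of length $t$ ends in $(h,0)$ with count at least $m$. Call a finite thread \emph{good} if it is $m$-spaced and, in case it ends with flag $1$, has count at least $m$.

Every finite thread has a good replacement with the same length and endpoint. This follows by induction on the length. If the last transition is raising, append it to the thread that put its source in $\Phi_t$. Otherwise, append it to a good replacement of the preceding part.

Now take a thread given by (S2). By (S1), it has finitely many checks. Replace a prefix that contains all of them by a good thread. The new thread is $m$-spaced and still witnesses (S2). It cannot be of the second kind, since once its count reaches $m$, its transitions are no longer neglected. So it has infinitely many accepting transitions, and it has at most $n$ costs. Erasing the flags gives an $(n,m)$-bad path that follows $\sigma$.

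\smallskip\noindent\emph{If Player wins, then $(*)$ holds.}
Fix her winning strategy, with $k$ memory states, and take any $n$. For $x\in\hat H$, let $\mu_t(x)$ be the least number of costs on a path of $t$ permitted transitions that ends in $x$. Set $\mu_t(x)=\infty$ if there is no such path with at most $n$ costs. Let Spoiler put a permitted transition $\delta:x\to y$ in $\Delta_t$ iff
\[
\mu_t(x)+\mathit{cost}(\delta)=\mu_{t+1}(y)\le n,
\]
where $\mathit{cost}(\delta)$ is $1$ for a cost and $0$ otherwise. Both $\mu_{t+1}$ and $\Delta_t$ are determined by $\mu_t$, $o_t$, $c_t$ and $\Phi_t$. So each sequence of observations determines a play, and the answers $c_t$ define a strategy $\sigma$.

In these plays every thread has at most $n$ costs. Hence (S1) holds, and so (S2) fails. Moreover, if $\mu_t(x)\le n$, then a cheapest path of length $t$ to $x$ is a thread.

Put $\ell=k\,|\hat H|\,(n+2)^{|\hat H|}$. No thread has a segment of neglected transitions with more than $\ell$ ticks. Otherwise two of the ticks, in rounds $t<t'$, have the same source and the same memory state, and $\mu_t=\mu_{t'}$. Repeating $o_t\dots o_{t'-1}$ forever would then give a play that satisfies (S2).

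Put $m=(n+1)(\ell+1)$, and suppose that an $(n,m)$-bad path follows $\sigma$. Consider the play determined by its observations. Lift the path to $\hat H$, raising the flag whenever this is permitted. The lifting can get stuck only at a check met with flag $0$. Along the lifted path, consider the number of costs so far minus the value of $\mu_t$ at the current state. This difference lies between $0$ and $n$, it never decreases, and it increases at every transition outside $\Delta_t$. So there are at most $n$ such transitions. Every segment that avoids them is a segment of a thread.

If the lifting gets stuck, then all transitions since the previous check, or since the start, are neglected. They include at least $m$ ticks. Deleting the transitions outside the sets $\Delta_t$ leaves at least $(n+1)\ell+1$ ticks in at most $n+1$ segments. One segment has more than $\ell$ ticks, which is impossible. So the lifted path is infinite. Then a tail of it is a tail of a thread and has infinitely many accepting transitions. This gives (S2), a contradiction. Hence $\sigma$ is $(n,m)$-safe. \qed
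\end{proof}

\subsection{From Games to Assumptions}

In the next reduction, costs measure the input against the assumption, and ticks measure the output against the guarantee.

\begin{lemma}\label{l:tests}
It is decidable (i) whether a contract $\con{\bar A}{K}{\bar B}$ is valid, and (ii) whether $(\dc P_1,\dots,\dc P_r)\in\Pre_K(\bar B)$, for given finite sets of patterns $P_i$.
\end{lemma}

\begin{proof}
(i) We use two kinds of B\"uchi automata that watch a run of $K$.

For each input port $i$ and each $p=x_0y_1^*\cdots y_d^*x_dz^\omega$ in $A_i$, an \emph{input monitor} looks for a subsequence of the word on that port. It looks for $x_0$, then for copies of $y_1$, then for $x_1$, and so on, and finally for copies of $z$ without end. It always takes the first occurrence of the letter that it awaits. It pays one cost for each completed copy of any $y_j$, and decides nondeterministically how many copies to look for. It accepts if it awaits some letter forever. If $p[n]\not\sqsubseteq w$, then the monitor accepts $w$ with at most $dn$ costs, by looking for $p[n]$. If it accepts $w$ with at most $n$ costs, then greedy matching has failed on a finite subsequence of $p[n+1]$, so $p[n+1]\not\sqsubseteq w$.

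The \emph{violation monitor} either runs an automaton for $\neg\psi_K$, or picks an output port $j$ and a pattern $x_0y_1^*\cdots y_d^*x_dz^\omega$ in $B_j$. In the latter case, it guesses a subsequence $x_0y_1^{m_1}\cdots y_d^{m_d}x_dz^\omega$ of the word on that port. It ticks after each copy of $y_i$, and makes a separate check transition at the end of each block $y_i^{m_i}$. It has an accepting $m$-spaced run iff $\psi_K$ fails or some output word lies outside $\bar B^m$.

The arena simulates a run of $K$ by guessing the inputs, the schedule and the transitions, and feeds each step to all the monitors in turn. All this is done by $\varepsilon$-transitions. At the start, and whenever the agent changes its state, the arena takes a transition labelled $(q,c)$, where $q$ is the state of the agent. It stores $c$ as the current choice, replacing any $c\notin R(q)$ by a fixed member of $R(q)$. Acceptance is the usual conjunction of B\"uchi conditions: infinitely many steps are simulated, the schedule is fair, and all the monitors accept.

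Strategies in the arena thus correspond to strategies of the agent. Let $\kappa$ be the total number of stars in $\bar A$ and $\bar B$. A $(\kappa n+\kappa,m)$-safe strategy witnesses $K:\bar A^n\rhd\bar B^m$. A strategy that witnesses $K:\bar A^{n+1}\rhd\bar B^m$ is $(n,m)$-safe. So the contract is valid iff $(*)$ holds, and Theorem~\ref{t:game} applies.

(ii) Each $\dc P_i$ is effectively $\omega$-regular. In each pattern, replace $x_j$ by the set of its subwords, and replace $y_j$ and $z$ by the sets of their letters. Use B\"uchi automata for the sets $\dc P_i$, without costs, as the input monitors. Then $(*)$ holds iff $K:(\dc P_1,\dots,\dc P_r)\rhd\bar B^m$ for some $m$. \qed
\end{proof}

\begin{theorem}[Weakest assumptions]\label{t:weakest}
Given a component $K$ and a guarantee $\bar B$, one can compute a finite set $W_K(\bar B)$ of tuples of assumptions such that
\[
\Pre_K(\bar B)=\bigcup\{\sem{\bar A}\mid\bar A\in W_K(\bar B)\}.
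\]
\end{theorem}

\begin{proof}
Enumerate all tuples $(\dc P_1,\dots,\dc P_r)$, and collect those outside $\Pre_K(\bar B)$, using Lemma~\ref{l:tests}(ii). After each step, use Lemma~\ref{l:order}(c) to write the set of tuples above none of the collected ones as a union of boxes. This union includes $\Pre_K(\bar B)$, since the latter is downward closed. Test the reverse inclusion box by box, using Lemma~\ref{l:tests}(i), and stop if it holds.

By Lemma~\ref{l:order}(b), the complement of $\Pre_K(\bar B)$ is generated by finitely many minimal tuples. By Lemma~\ref{l:order}(a), all of them are eventually collected. At that point the test succeeds. \qed
\end{proof}

%==========================================================
\section{Assume-Guarantee Reasoning for Networks of Any Size}\label{s:rule}
%==========================================================

\subsection{Assume-Guarantee Rule for Networks}

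Let every link of $\Net$ carry an assumption. Write $\bar A_v$ and $\bar B_v$ for the tuples on the links that enter and leave $v$. The rule is:
\[
\mathbf{Net}\quad
\frac{\con{\bar A_v}{K_v}{\bar B_v}\text{ is valid for every vertex }v}
{\Net\models\coop{C}\bigwedge_v\psi_{K_v}}
\]
A labelling that makes all the premises true is a \emph{proof} for $\Net$. Each premise concerns at most one agent. In contrast to~\cite{MJK22}, an assumption need not hold for everything that the neighbours might do. It only has to hold under the strategies that they choose.

\subsection{Soundness and Completeness}

We first work with behaviours in place of assumptions. A labelling of the links by behaviours is \emph{consistent} if $K_v:\bar D_v\rhd\bar E_v$ for every $v$, where $\bar D_v$ and $\bar E_v$ are the labels that enter and leave $v$.

\begin{lemma}\label{l:decomp}
A network is winning iff it has a consistent labelling.
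\end{lemma}

\begin{proof}
Given a consistent labelling, let each agent use the strategy that witnesses consistency at its vertex. A run of the network restricts to a run of each component. By induction along a topological order of the vertices, every objective holds and the word on every link lies in its label.

Conversely, fix winning strategies, and consider only runs under them. Label each link with the downward closure of the set of words that it carries in runs of the network. Fix a vertex $v$ and a run $\rho$ of $K_v$ whose input words $u_1,\dots,u_r$ lie in these labels. We embed $\rho$ in a run of the network.

Let $V_i$ be the set of vertices with a directed path to the $i$th input port of $v$. Each $V_i$ is closed under predecessors. Since the network is a tree, these sets are pairwise disjoint and do not contain $v$. For each $i$, take a run of the network whose word on that port has $u_i$ as a subsequence, and restrict it to $V_i$.

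Inserting idle steps does not affect the choices of any agent. So we can stretch the restricted runs until there are common times $f(0)<f(1)<\cdots$ such that port $i$ carries letter number $t$ of $u_i$ at time $f(t)$, for all $i$ and $t$. Execute the stretched runs side by side. Let $K_v$ perform step $t$ of $\rho$ at time $f(t)$, and idle at all other times. Schedule all remaining modules at every step, following the fixed strategies. This is always possible, and nothing in $v$ or in any $V_i$ reads those modules.

We obtain a run of the network, so it satisfies $\psi_{K_v}$. The states of $K_v$ in it are those of $\rho$ up to stuttering, so $\rho$ satisfies $\psi_{K_v}$ too. The output words of $\rho$ appear on the links leaving $v$ at the times $f(t)$. Hence they lie in the labels of those links. \qed
\end{proof}

\begin{theorem}\label{t:rule}
The rule $\mathbf{Net}$ is sound and complete. It is decidable whether a given network is winning.
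\end{theorem}

\begin{proof}
Given a proof, visit the vertices in topological order. When we reach $v$, its incoming links already carry behaviours $\bar D_v\in\sem{\bar A_v}$. Validity gives $\bar E_v\in\sem{\bar B_v}$ with $K_v:\bar D_v\rhd\bar E_v$. This builds a consistent labelling, so the network is winning.

Next, consider the following nondeterministic procedure. Visit the vertices in reverse topological order. At $v$, the tuple $\bar B_v$ is already fixed, and we choose $\bar A_v\in W_{K_v}(\bar B_v)$. The procedure fails if this set is empty. Every successful execution yields a proof.

If the network is winning, take a consistent labelling. Whenever $\bar E_v\in\sem{\bar B_v}$, we have $\bar D_v\in\Pre_{K_v}(\bar B_v)$, so we can choose $\bar A_v$ with $\bar D_v\in\sem{\bar A_v}$. By induction, some execution succeeds. This gives completeness. By Theorem~\ref{t:weakest}, there are finitely many executions and all can be computed, which gives decidability. \qed
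\end{proof}

\begin{example}
Put $A'$ on every link of $\Net_k$. By Example~\ref{ex:contracts}, this is a proof. The same four contracts serve all $k$, although the strategy of the dispatcher changes with $k$.
\end{example}

\subsection{One Finite Set of Contracts for a Whole Family}

The procedure above may produce new assumptions at every vertex, and hence infinitely many across a family. The main theorem says that this can always be avoided.

\begin{theorem}[Finitely many contracts suffice]\label{t:finite}
Let $\Fam$ be a regular family of one-way networks. All the networks in $\Fam$ are winning iff there is a finite set of valid contracts such that every network in $\Fam$ has a proof that uses only these contracts.
\end{theorem}

\begin{proof}
One direction is soundness. For the other, assume that all the networks in $\Fam$ are winning, and fix tiles that generate $\Fam$. They involve finitely many components, so it is enough to find a finite set $\mathcal{A}$ of assumptions that suffices for all the proofs.

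\smallskip\noindent\emph{Choosing the assumptions.}
A \emph{fragment} is defined like a network coloured according to the tiles, except that exactly one port is \emph{free}, that is, not linked. The fragment is a \emph{producer} if the free port is an output, and a \emph{consumer} if it is an input. Its colour is the colour of that port. Labellings of a fragment label the free port as well. Let $\Lab(\fX)$ be the set of behaviours that occur on the free port of $\fX$ in consistent labellings. For a consumer, this set is a class.

For each colour $c$, define two sets of classes:
\begin{align*}
\Prod_c&=\{U\mid U\cap\Lab(\fY)\ne\emptyset\text{ for every producer $\fY$ of colour $c$}\},\\
\Cons_c&=\{\Lab(\fZ)\mid\fZ\text{ is a consumer of colour $c$}\}.
\end{align*}
By Lemma~\ref{l:order}(b), each of these sets has finitely many minimal members, and every member includes a minimal one. By Lemma~\ref{l:order}(a--c), every class is a finite union of classes $\sem{A}$. Fix such a union for each minimal member, and call the assumptions in it the \emph{parts} of that member. Let $\mathcal{A}$ be the finite set of all parts.

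A fragment \emph{proves} $A\in\mathcal{A}$ if its links can be labelled from $\mathcal{A}$ so that, with $A$ on the free port, the contract at every vertex is valid. We show three claims by simultaneous induction on the number of vertices.
\begin{enumerate}
\item[(1)] For every $U\in\Prod_c$, a producer of colour $c$ proves some $A$ with $\sem{A}\subseteq U$.
\item[(2)] A consumer of colour $c$ proves all the parts of some minimal member of $\Cons_c$.
\item[(3)] A network in $\Fam$ has a proof with labels in $\mathcal{A}$.
\end{enumerate}

\noindent\emph{Replacing the neighbours.}
Let $\fX$ be the producer, consumer or coloured network in question. Let $v$ be the vertex with the free port, or any vertex in case~(3), and let $K=K_v$. Removing $v$ leaves a smaller producer $\fY_i$ at each linked input port $i$ of $v$, and a smaller consumer $\fZ_j$ at each linked output port $j$.

By (2), $\fZ_j$ proves all the parts of a minimal class $U_j=\Lab(\fZ'_j)$, where $\fZ'_j$ is a consumer of the same colour. In case~(1), we can assume that $U$ is minimal, and we put $U_j=U$ for the free port $j$. Let $\Lambda$ be the finite set of pairs $(\bar A,\bar B)$ in which each $B_j$ is a part of $U_j$ and $\bar A\in W_K(\bar B)$.

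Say that $\fY_i$ \emph{supplies} an assumption $A$ if it proves some $A'$ with $\sem{A'}\subseteq\sem{A}$. A pair in $\Lambda$ is \emph{usable} if $\fY_i$ supplies $A_i$ for every linked input port $i$. For each such port, let
\[
S_i=\bigcup\{\sem{A_i}\mid(\bar A,\bar B)\in\Lambda\text{ and $\fY_i$ does not supply $A_i$}\}.
\]
By Lemma~\ref{l:order}(d), $\fY_i$ proves no $A'$ with $\sem{A'}\subseteq S_i$. By (1), $S_i\notin\Prod_{c_i}$, where $c_i$ is the colour of $\fY_i$. So some producer $\fY'_i$ of that colour has $\Lab(\fY'_i)\cap S_i=\emptyset$.

Obtain $\fX'$ from $\fX$ by replacing every $\fY_i$ with $\fY'_i$ and every $\fZ_j$ with $\fZ'_j$. It may be larger than $\fX$, but we will not apply the induction hypothesis to it. Consider a consistent labelling of $\fX'$, with labels $\bar D$ and $\bar E$ at $v$. In case~(1), require that the label of the free port lies in $U$. We claim that
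\begin{equation}
\bar D\in\sem{\bar A}\text{ for some usable pair }(\bar A,\bar B).\tag{$\dagger$}
\end{equation}
Indeed, $E_j\in U_j$ for all $j$, so $\bar E\in\sem{\bar B}$ for some tuple of parts $\bar B$. Then $\bar D\in\Pre_K(\bar B)$, so $\bar D\in\sem{\bar A}$ for some $\bar A\in W_K(\bar B)$. For each linked input port $i$, we have $D_i\in\Lab(\fY'_i)$ and hence $D_i\notin S_i$. Therefore $\fY_i$ supplies $A_i$.

\smallskip\noindent\emph{Cases (1) and (3).}
A labelling as above exists. In case~(1), this is because $\fX'$ is a producer of colour $c$ and $U\in\Prod_c$. In case~(3), it is because $\fX'$ belongs to $\Fam$ and so is winning. By $(\dagger)$, there is a usable pair $(\bar A,\bar B)$. Put $\bar B$ on the output ports of $v$. On each input port $i$, put an assumption $A'_i$ that $\fY_i$ proves and that satisfies $\sem{A'_i}\subseteq\sem{A_i}$. The contract at $v$ is valid, since $\sem{\bar A'}\subseteq\sem{\bar A}\subseteq\Pre_K(\bar B)$. Complete the labelling with the proofs for the $\fY_i$ and $\fZ_j$. In case~(1), the free port carries a part of $U$, as required.

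\smallskip\noindent\emph{Case (2).}
Let $i_0$ be the free port. Choose a minimal $U\in\Cons_c$ with $U\subseteq\Lab(\fX')$, and let $A'$ be any part of $U$. By $(\dagger)$, the class $\Lab(\fX')$ is included in the union of the classes $\sem{A_{i_0}}$ over all usable pairs. By Lemma~\ref{l:order}(d), $\sem{A'}\subseteq\sem{A_{i_0}}$ for one usable pair. Put $A'$ on the free port, and label the rest as in the previous cases. Thus $\fX$ proves $A'$. \qed
\end{proof}

\begin{theorem}\label{t:decide}
Parameterized model checking is decidable for regular families of one-way networks. The algorithm returns either a network of the family that is not winning, or a finite set of contracts as in Theorem~\ref{t:finite}.
\end{theorem}

\begin{proof}
Run two searches in parallel. The first enumerates the networks of the family and tests each one by Theorem~\ref{t:rule}. The second enumerates finite sets $\mathcal{A}$ of assumptions over the port alphabets. For each, it uses Lemma~\ref{l:tests} to list the valid contracts over $\mathcal{A}$ for the components of the family. These contracts are themselves tiles, with assumptions as colours. They generate the regular family of networks that have a proof with labels in $\mathcal{A}$. The search tests whether that family includes the given one. By Theorem~\ref{t:finite}, exactly one of the two searches succeeds. \qed
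\end{proof}

\begin{remark}[Using the contracts]
Once the contracts are known, a proof for any member of the family is a run of a fixed tree automaton. It can be found in time linear in the number of components.
\end{remark}

%==========================================================
\section{Limits of the Method}\label{s:limits}
%==========================================================

We use two known results. Reachability of a control state in a machine with one lossy FIFO channel is hard for the hyper-Ackermannian class $\mathbf{F}_{\omega^\omega}$~\cite{CS08,Schmitz16}. It is undecidable whether a counter machine, whose counters may decrease at any time, reaches only finitely many configurations~\cite{Mayr03,Sch10}.

\begin{theorem}\label{t:limits}
The following hold already for lines with a single agent.
\begin{enumerate}
\item[(a)] Parameterized model checking is $\mathbf{F}_{\omega^\omega}$-hard, and so not primitive recursive.
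\item[(b)] It is undecidable whether one strategy wins in all the networks of a regular family, even if each of them is known to be winning.
\item[(c)] It is undecidable whether all the lines generated by a context-free grammar are winning.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the source followed by relays, as in Example~\ref{ex:line}. Suppose that one of these modules can send exactly the words in $L$, and that the next is the relay for $\tau$. Then the latter can send exactly the $\tau$-images of subwords of words in $L$. Indeed, it finishes only after reading $e$. It reads a blank after every letter, so the letters that it reads come from distinct pulses, in order. Conversely, the scheduler can show it any chosen pulses, and every finite prefix of a run extends to a run.

An \emph{observer} is an agent with one choice in each state. It moves to $\mathit{fail}$ on input $e$, and its objective is $\Alw\neg\mathit{fail}$. A line of relays that ends in an observer is winning iff its last relay can send no word.

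(a) The channel operations $x\mapsto xb$ and $bx\mapsto x$ are transductions, and taking subwords models the losses. For each path of the machine from the initial to the target control state, form the line of the source, the relays for the operations on the path, and an observer. These lines form a regular family, with control states as colours. All of them are winning iff the target is unreachable.

(b) Encode counter values by words $b_1^{n_1}\cdots b_d^{n_d}$. Initialization, increments, decrements and zero tests are transductions. For each finite control path from the initial state, form the line of the source, the corresponding relays, a relay that renames all letters to $a$, a junction and the dispatcher. This family is regular. In each line the junction can send only finitely many words, so the line is winning. As in Example~\ref{ex:nobuchi}, one strategy wins in all the lines iff the lengths of these words have a common bound. This holds iff the machine reaches finitely many configurations.

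(c) Let the pairs $(u_i,v_i)$ be an instance of Post's correspondence problem, and let $\#$ be a fresh letter. For words $x$ without $\#$, define the transductions
\[
\mathit{push}_i:\ x\#^n\mapsto xu_i\#^{n+|v_i|},\qquad
\mathit{pop}_i:\ xv_i\#^{n+|u_i|}\mapsto x\#^n.
\]
Consider the lines formed by the source, the relays for
\[
\mathit{push}_{i_1},\dots,\mathit{push}_{i_k},\mathit{pop}_{i_k},\dots,\mathit{pop}_{i_1}\qquad(k\ge1),
\]
and an observer. They form a context-free family. Put $u=u_{i_1}\cdots u_{i_k}$ and $v=v_{i_1}\cdots v_{i_k}$. The last push relay can send $u\#^{|v|}$, and it sends only subwords of that word. So the last pop relay can send a word iff $v$ is a subword of $u$ and $|u|\le|v|$. This means $u=v$. Thus all the lines are winning iff the instance has no solution. \qed
\end{proof}

%==========================================================
\section{Conclusions}\label{s:concl}
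%==========================================================

For fairly scheduled one-way networks with local objectives, assume-guarantee reasoning about perfect recall abilities is complete and can be fully automated. If the ability holds throughout a regular family, it follows from finitely many single-agent contracts, and an algorithm finds them. What makes this possible is that a contract asserts a bound without fixing its value.

Two gaps remain. The algorithm relies on enumeration, and we have no upper bound to set against Theorem~\ref{t:limits}(a). In practice it may be better to propose contracts by hand and check them with Lemma~\ref{l:tests}. Also, our results do not cover feedback between coalition members. The train scenario of~\cite{MJK22} is a single component when one train forms the coalition, but it falls outside our setting when both do. It would be useful to know which forms of feedback preserve Theorem~\ref{t:finite}.

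\end{document}
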